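# Stability of a discrete-time decentralised medium access algorithm on graphs with a forbidden subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unsaturated discrete-time CSMA model of Shneer and Stolyar, in which the non-empty nodes take the channel greedily in a uniformly random order. On any conflict graph of maximum degree $\Delta$, arrival rates below $1/(\Delta+1)$ give stability. We ask which properties of the graph raise this guarantee.

On bipartite graphs the guarantee is $(1+o(1))\log\Delta/\Delta$, and on graphs with no $K_{s,s}$ subgraph ($s\ge2$ fixed) it is of order $\log\Delta/\Delta$. These results hold, and are tight, both for i.i.d. and for periodic arrivals.

In contrast, we construct triangle-free graphs, and graphs of any prescribed odd girth, on which deterministic periodic arrivals of rate $O(1/\Delta)$ cause instability. Thus, when periodic arrivals are allowed, forbidding a subgraph $F$ that contains a cycle gives a guarantee of order $\log\Delta/\Delta$ if $F$ is bipartite, and of order $1/\Delta$ otherwise. Whether the negative result also holds for i.i.d. arrivals is left open.

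## 1 Introduction

In a wireless network, devices that interfere with each other must not transmit at the same time. A simple decentralised way to arrange this is the standard CSMA algorithm. In every time slot, each node with a packet waits for a random time and then transmits, unless it hears a neighbour. Queue lengths play no further role, and empty nodes keep silent. We are interested in how much traffic this rule can carry.

Shneer and Stolyar [15] proved that on a circle or a line of at least four nodes the system is stable when each node receives fewer than $2/5$ packets per slot. The trivial bound is $1/3$. Their result for the line is remarkable because some nodes are served at a rate below $2/5$ when all queues are non-empty. At larger degrees this obstacle is much worse: the centre of a saturated star with $\Delta$ leaves is served at rate $1/(\Delta+1)$. Any better guarantee has to use the fact that neighbours which transmit often soon run out of packets.

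For the graph classes considered here with $\Delta\ge3$, we know of no earlier guarantee above $1/(\Delta+1)$. This is the value given by the general theory of maximal scheduling, whose tightness examples use adverse arrival patterns and adverse scheduling choices [2]. The condition of Li and Negi [10] for random priorities gives the same value for a uniformly random order. So does the result of [16], which concerns a more conservative protocol.

Combinatorics suggests that triangles are the only obstruction to a better bound. Shearer's analysis of the random greedy algorithm [13, 14] shows that in a saturated triangle-free network the throughput, averaged over the nodes, is at least $(1-o(1))\log\Delta/\Delta$. For $\Delta=2$ his bound is exactly $2/5$. By Molloy's colouring theorem [11], a centralised schedule can give the rate $(1-o(1))\log\Delta/\Delta$ to every node. It is therefore natural to ask whether the $2/5$ of [15] is the first case of a queueing version of Shearer's theorem. More generally, which forbidden subgraphs make standard CSMA efficient?

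Our **main result** for **bipartite graphs** is that the system is stable if the arrival rates satisfy
$$\lambda_v<\tfrac12\exp\Big(\tfrac12-\sum_{u\sim v}\lambda_u\Big)\quad\text{for every node }v .$$
This allows the rate $(1-o(1))\log\Delta/\Delta$ at every node, and the constant is best possible. For **graphs with no $K_{s,s}$ subgraph**, where $s\ge 2$ is fixed, we obtain the same order. Both results cover i.i.d. and periodic arrivals.

Our **main result** for **triangle-free graphs** is that, if periodic arrivals are allowed, the guarantee is only of order $1/\Delta$. The same is true when all odd cycles up to any fixed length are forbidden. This is the one result for which we need arrivals more general than those of [15].

The positive results come from inequalities saying that a node is rarely served only if many of its neighbours are served. For the hard-core model such inequalities are known as *local occupancy*, and they hold on all triangle-free graphs [3, 4]; see [5] for recent extensions. The proof of the bound $3/8$ in [15] rests on an inequality of this kind for paths and cycles. Our Lyapunov function generalises the one used there; see also [6] for quadratic Lyapunov functions built from local ones. We prove local inequalities for the greedy rule using a correlation property due to Penrose and Sudbury [12] and a sensitivity bound due to Censor-Hillel, Haramaty and Karnin [1]. The negative result comes from a recursive construction showing that, for the greedy rule, local occupancy fails on triangle-free graphs.

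Section 2 describes the model. Section 3 contains the local inequalities, the stability criterion and the statements of the main results, which are proved in Section 4. Open questions are collected in Section 5.

## 2 Model and notation

Let $G$ be a finite graph with node set $V$, and let $\mathcal N(v)$ be the set of neighbours of $v$. A graph is *$F$-free* if it has no subgraph, induced or not, isomorphic to $F$.

In every slot each node $v$ draws a back-off $U_v$, uniform on $(0,1)$ and independent of everything else. We think of $U_v$ as a time within the slot, and we ignore ties. The non-empty nodes are examined in increasing order of back-off, and each transmits one packet unless a neighbour is already transmitting.

Let $I(S)$ be the set of transmitting nodes when $S$ is the set of non-empty nodes, and put
$$p_v(S)=\mathbb P(v\in I(S)),\qquad m_v(S)=\sum_{u\in\mathcal N(v)}p_u(S).$$
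Define
$$\tau_v(S)=\min\{U_u:\ u\in\mathcal N(v)\cap I(S\setminus\{v\})\},\qquad \min\emptyset=\infty .$$
A node $v\in S$ transmits if and only if $U_v<\tau_v(S)$. Hence $p_v(S)=\int_0^1\mathbb P(\tau_v(S)>t)\,dt$.

With $S_n=\{v:Q_v(n)>0\}$, the queue lengths evolve as
$$Q_v(n+1)=Q_v(n)-\mathbb I(v\in I(S_n))+\xi_v(n).$$
The arrival vectors $\xi(n)$ are independent over $n$ and have finite means. Their law is periodic in $n$, with some period $\omega\ge1$. The *rate* $\lambda_v$ is the average of $\mathbb E\xi_v(n)$ over a period. We speak of *i.i.d. arrivals* when $\omega=1$; this case includes the model of [15].

The system is *stable* if the Markov chain $Q(k\omega)$, $k=0,1,\dots$, has a finite set of states whose expected return time is finite from every initial state. For an irreducible chain this is positive recurrence. In all cases it implies that the sequence $Q(k\omega)$ is tight.

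The *guaranteed throughput* $\lambda^*(G)$ is the supremum of those $\lambda$ for which the system is stable under all arrivals as above with $\max_v\lambda_v\le\lambda$. We write $\|q\|=\sum_v|q_v|$. Logarithms are natural.

## 3 Results

### 3.1 Some properties of transmission probabilities

In the proofs of the next two lemmas we pass to the subgraph induced by $S$. We may therefore take $S=V$ and drop it from $p_v$ and $m_v$.

**Lemma 1.** *If $G$ is bipartite, then for all $v\in S\subseteq V$,*
$$p_v(S)\ge\tfrac12\exp\big(\tfrac12-m_v(S)\big).$$

Equality holds for a single edge. The proof starts as in [12], with a correlation inequality and a differential equation. There these tools give a bound for saturated symmetric lattices. Here we replace symmetry by a weighted form of Jensen's inequality.

**Proof.** Put $t_w=U_w$ if $w$ transmits, and $t_w=\infty$ otherwise. These values are obtained from $t\equiv\infty$ by $|V|$ simultaneous iterations of the rule
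$$t_w\leftarrow\begin{cases}U_w,&\text{if }U_w<\min_{z\in\mathcal N(w)}t_z,\\ \infty,&\text{otherwise.}\end{cases}$$
Indeed, the node with the $j$th smallest back-off has its final value from step $j$ on. The rule is non-decreasing in $U_w$ and non-increasing in each $t_z$. So, in any bipartite graph, $t_w$ is non-decreasing in the back-offs on the side of $w$, and non-increasing in those on the other side.

Let $y_v(t)=\mathbb P(\tau_v(V)>t)$. For $u\in\mathcal N(v)$, put $\theta_v=\tau_v(V\setminus\{u\})$ and $\theta_u=\tau_u(V\setminus\{v\})$. Both are determined by the procedure on $V\setminus\{u,v\}$, and they are minima of the $t_w$ over subsets of opposite sides. Harris's inequality [8] gives
$$\mathbb P(\theta_u>t,\theta_v>t)\le\mathbb P(\theta_u>t)\,\mathbb P(\theta_v>t)\le\frac{y_u(t)y_v(t)}{(1-t)^2}.$$
The last step holds because $U_u>t$ and $\theta_v>t$ together imply $\tau_v(V)>t$, and similarly with $u$ and $v$ exchanged.

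When $v$ is absent, $u$ is the first of its neighbours to transmit if and only if $U_u<\min(\theta_u,\theta_v)$. Therefore $y_v$ is absolutely continuous and, for almost every $t$,
$$-y_v'(t)=\sum_{u\in\mathcal N(v)}\mathbb P(\theta_u>t,\theta_v>t)\le\frac{y_v(t)}{(1-t)^2}\sum_{u\in\mathcal N(v)}y_u(t).$$
Let $Y=-\log y_v$, which is finite on $[0,1)$ and vanishes at $0$. Let $w(t)=2(1-t)$, a probability density on $[0,1]$. By Fubini's theorem,
$$\int_0^1wY\,dt=\int_0^1(1-t)^2Y'(t)\,dt\le\sum_{u\in\mathcal N(v)}\int_0^1y_u\,dt=m_v .$$
Jensen's inequality now gives
$$\log p_v=\log\int_0^1w\,\frac{e^{-Y}}{w}\,dt\ge-\int_0^1wY\,dt-\int_0^1w\log w\,dt\ge-m_v-\log2+\tfrac12.\qquad\square$$

For the next lemma we use [1, Theorem 1]: in any finite graph, for $w\in S$,
$$\mathbb E\,|I(S)\,\triangle\,I(S\setminus\{w\})|\le1.\tag{1}$$

**Lemma 2.** *Let $s\ge2$ and $\Delta\ge3$, and put $t=\Delta^{-1+1/(2s)}$. If $G$ is $K_{s,s}$-free with maximum degree at most $\Delta$, then for all $v\in S\subseteq V$,*
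$$p_v(S)\ge t\exp\Big(-\frac{m_v(S)+10s}{1-t}\Big).$$

**Proof.** Note that $t\le1/2$. Let $A=V\setminus(\mathcal N(v)\cup\{v\})$. For $u\in\mathcal N(v)$ put $\theta_u=\min(t,\tau_u(A))$, and call $u$ a *candidate* if $U_u\le\theta_u$.

If $U_v\le t$ and there is no candidate, then $v$ transmits. Indeed, the first neighbour of $v$ to transmit before time $U_v$ would be a candidate. The $\theta_u$ depend only on the back-offs in $A$, and $1-x\ge e^{-x/(1-t)}$ on $[0,t]$. Hence, by Jensen's inequality,
$$p_v\ge t\,\mathbb E\prod_{u\in\mathcal N(v)}(1-\theta_u)\ge t\exp\Big(-\frac1{1-t}\sum_{u\in\mathcal N(v)}\mathbb E\theta_u\Big).$$
It remains to show that $\sum_u\mathbb E\theta_u$, the mean number of candidates, is at most $m_v+10s$.

Write $I_t(S)=I(S\cap\{w:U_w\le t\})$ for the set of nodes that have transmitted by time $t$. Let $B_u$ be the event that $u$ has a neighbour in $I_t(V\setminus\{u\})\setminus I_t(A)$. It is independent of $U_u$, and it occurs whenever $u$ is a candidate that does not transmit. So $\mathbb E\theta_u\le p_u+t\,\mathbb P(B_u)$.

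On $B_u\cap\{U_u>t\}$, the node $u$ has a neighbour in $Z=I_t(V)\setminus I_t(A)$. With $c(w)=|\mathcal N(w)\cap\mathcal N(v)|$, we obtain
$$\sum_{u\in\mathcal N(v)}\mathbb E\theta_u\le m_v+2t\,\mathbb E\sum_{w\in Z}c(w).\tag{2}$$

Given the set $\{w:U_w\le t\}$, its order is uniformly random. Apply (1) once for each of its nodes outside $A$. This gives $\mathbb E|Z|\le(\Delta+1)t\le2\Delta t$. Put $c_0=2s\Delta^{1-1/s}$. The nodes with $c(w)<c_0$ then contribute at most $4st\Delta^{2-1/s}$ to the expectation in (2).

For the other nodes we count as in [9]. Any $s$ nodes have at most $s-1$ common neighbours, so $\sum_w\binom{c(w)}s\le(s-1)\binom\Delta s$. Also $\binom cs\ge(c/2)^s/s!$ for $c\ge2s$. Thus
$$\sum_{w:\,c(w)\ge c_0}c(w)\le c_0^{1-s}\,2^ss\Delta^s\le2\Delta^{2-1/s}.$$
Each node lies in $Z$ with probability at most $t$. The last term of (2) is therefore at most $2(4s+2)t^2\Delta^{2-1/s}\le10s$. $\square$

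### 3.2 Stability from a local inequality

**Lemma 3.** *The system is stable in each of the following cases.*

*(i) There is a symmetric matrix $M$, with non-negative entries and positive diagonal, such that $\sum_uM_{vu}(p_u(S)-\lambda_u)>0$ for all $v\in S\subseteq V$.*

*(ii) For some function $\varphi(m)=ae^{-bm}$ with $a,b>0$, we have $p_v(S)\ge\varphi(m_v(S))$ for all $v\in S\subseteq V$, and $\lambda_v<\varphi(\sum_{u\in\mathcal N(v)}\lambda_u)$ for all $v$.*

**Proof.** (i) Let $\varepsilon>0$ be the smallest of the sums in the statement, and let $L(q)=\sqrt{q^\top Mq}$. On $\mathbb R_+^V$ this function is comparable to $\|q\|$ and has bounded gradient $Mq/L(q)$, so it is Lipschitz.

Start from $Q(0)=q$ and put $X=Q(\omega)-q$. Then $\|X\|\le\bar X$, where $\bar X$ is $\omega|V|$ plus the total number of arrivals in the period. By the Lipschitz property and the concavity of the square root,
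$$L(q+X)-L(q)\le\frac{q^\top MX}{L(q)}+\text{const}\cdot\min\Big(\bar X,\frac{\bar X^2}{\|q\|}\Big).$$
The mean of the last term tends to $0$ as $\|q\|\to\infty$, by dominated convergence.

We have $\mathbb EX_u=\sum_{n<\omega}(\lambda_u-\mathbb Ep_u(S_n))$. If $q_v\ge\omega$, then $v\in S_n$ for all $n<\omega$, and so $(M\,\mathbb EX)_v\le-\omega\varepsilon$. Hence $q^\top M\,\mathbb EX\le-\omega\varepsilon\|q\|+O(1)$. The drift of $L$ is thus below a negative constant outside a finite set, and Foster's criterion applies.

(ii) Put $\Lambda_v=\sum_{u\in\mathcal N(v)}\lambda_u$ and $\alpha_v=1/(b\varphi(\Lambda_v))$. The convex function $\varphi$ lies above its tangent at $\Lambda_v$. So, for $v\in S$,
$$\alpha_v(p_v(S)-\lambda_v)+m_v(S)-\Lambda_v\ge\alpha_v(\varphi(\Lambda_v)-\lambda_v)>0 .$$
Apply (i) with $M$ equal to the adjacency matrix plus $\operatorname{diag}(\alpha_v)$. $\square$

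Taking $M$ to be the identity recovers the bound $\lambda^*(G)\ge1/(\Delta+1)$.

### 3.3 Main results

For $\Delta\ge3$ let
$$c_\Delta=\tfrac12\big(1-(\Delta-1)^{-2/(\Delta-2)}\big)=(1+o(1))\frac{\log\Delta}{\Delta}.$$
This is the parking constant of the infinite $\Delta$-regular tree, that is, the transmission probability of each of its nodes in saturation [12, Section 2.5]; see also [7].

**Theorem 4.** *On a bipartite graph the system is stable if*
$$\lambda_v<\tfrac12\exp\Big(\tfrac12-\sum_{u\in\mathcal N(v)}\lambda_u\Big)\quad\text{for all }v.$$
*In particular, if the maximum degree is at most $\Delta$, then*
$$\lambda^*(G)\ge\frac{\log\Delta-\log\log\Delta-O(1)}{\Delta}.$$
*Conversely, for $\Delta\ge3$ and $\lambda>c_\Delta$ there are $\Delta$-regular bipartite graphs of arbitrarily large girth that are unstable under all i.i.d. arrivals with rate $\lambda$ at every node.*

**Remark.** For $\Delta=3$ the condition allows the rate $0.317$, against the trivial $1/4$ and the upper bound $c_3=3/8$. For $\Delta=4$, which covers subgraphs of the square grid, it allows $0.274$, against $1/5$ and $c_4=1/3$. For $\Delta=2$ it allows $0.383$, which is weaker than the bound of [15].

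**Theorem 5.** *Fix $s\ge2$. Every $K_{s,s}$-free graph of maximum degree at most $\Delta$ satisfies*
$$\lambda^*(G)\ge\Big(\frac1{2s}-o(1)\Big)\frac{\log\Delta}\Delta\qquad(\Delta\to\infty).$$

**Theorem 6.** *For every integer $g\ge3$ there is a constant $C$ with the following property. For every $\Delta\ge1$ there is a graph of maximum degree at most $\Delta$, with no odd cycle of length at most $g$, that is unstable under some deterministic periodic arrivals having the same rate $\lambda\le C/\Delta$ at every node.*

**Corollary 7.** *Fix a graph $F$ that contains a cycle. The infimum of $\lambda^*(G)$ over $F$-free graphs $G$ of maximum degree at most $\Delta$ is*
$$\Theta\Big(\frac{\log\Delta}\Delta\Big)\ \text{ if $F$ is bipartite},\qquad\Theta\Big(\frac1\Delta\Big)\ \text{ otherwise}.$$
*The first estimate remains true if only i.i.d. arrivals are allowed in the definition of $\lambda^*$.*

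## 4 Proof of main results

### 4.1 Proofs of Theorems 4 and 5 and of Corollary 7

The stability condition in Theorem 4 follows from Lemmas 1 and 3(ii). It holds whenever all rates are at most $\lambda$ and $\lambda e^{\Delta\lambda}<\sqrt e/2$. This gives the bound on $\lambda^*(G)$.

For the converse, recall that $\Delta$-regular bipartite graphs of arbitrarily large girth exist. Nodes at distance at least $k$ from $v$ can affect $v$ only along a path of length $k$ with monotone back-offs. Such a path from $v$ exists with probability at most $\Delta^k/(k+1)!$. So, for large girth, $p_v(V)$ is close to $c_\Delta$, and hence below $\lambda$, for all $v$. While all queues are non-empty, $Q(n)$ is then a random walk with positive drift in every coordinate. Started far enough out, it has a positive probability of never meeting the boundary or a given finite set. The system is unstable. $\square$

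For Theorem 5, let $\lambda=a\log\Delta/\Delta$ with $0<a<1/(2s)$, and let $\varphi$ be the function given by Lemma 2. Then
$$\varphi(\Delta\lambda)=\Delta^{-1+1/(2s)-a+o(1)}>\lambda$$
for large $\Delta$, and Lemma 3(ii) applies. $\square$

For Corollary 7, let $s=g=|V(F)|$. If $F$ is bipartite, then $F$-free graphs are $K_{s,s}$-free, and graphs of girth above $g$ are $F$-free. Theorem 5 and the converse in Theorem 4 give the two bounds. Otherwise $F$ contains an odd cycle of length at most $g$. Theorem 6, proved below, then matches the lower bound $1/(\Delta+1)$. $\square$

### 4.2 Auxiliary definitions and facts

We now prepare the proof of Theorem 6. In this subsection we consider a single slot in which all nodes are non-empty.

The aim is to build a node that almost never transmits, although every node has only a bounded mean number of transmitting neighbours. A group of neighbours with a bounded mean number of transmissions will, in our construction, fail to block the node with a fixed positive probability. We therefore add reserve groups, which are nearly always silent and are switched on when the earlier groups fail. The switch is a long path that closes an odd cycle through the node.

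#### 4.2.1 Timers

Fix $g\ge3$. Call a graph *admissible* if it has no odd cycle of length at most $g$. Gluing admissible graphs at a node, or joining them by a single edge, preserves admissibility. A graph with a homomorphism to an admissible graph is admissible.

Let $R$ be a graph with a root $\rho$. The neighbours of $\rho$ are its *outputs*. To run $R$ *in isolation* is to run the access procedure on $R-\rho$. The *firing time* $\tau(R)$ is the first time at which an output transmits in isolation, or $\infty$ if none does.

We shall often replace $\rho$ by one or more nodes, each adjacent to all the outputs, to no other node of $R-\rho$, and possibly to nodes outside $R$. The following is immediate from the access rule.

> $(\ast)$ The graph $R-\rho$ runs as in isolation unless one of the replacing nodes transmits. The first replacing node to transmit must do so before time $\tau(R)$, and then no output transmits at all.

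In particular, if an output transmits, then $R-\rho$ has run as in isolation.

**Definition 8.** Given constants $K$ and $C_0\le C_1$, and a real $d\ge1$, a *$d$-timer* is an admissible rooted graph $R$ with the following properties.

- (a) All degrees are at most $d$.
- (b) $\mathbb P(\tau(R)>t)\le(1+dt/K)^{-2}$ for $0\le t\le1$.
- (c) In isolation, the mean number of transmitting outputs is at most $C_0$.
- (d) Every non-root node has at most $C_1$ transmitting neighbours on average. This holds in isolation, and also when $R$ is glued at its root to an arbitrary graph.

By (b), the back-off of the root is below $\tau(R)$ with probability at most $K/d$.

**Proposition 9.** *There are constants $K,C_0,C_1$, depending only on $g$ and with $K$ an integer, such that $d$-timers exist for all $d\ge1$.*

The root of a timer has $p_\rho\le K/d$ and $m_\rho\le C_0$. So no bound $p_v\ge\varphi(m_v)$, with $\varphi$ positive and decreasing, can hold on all admissible graphs. The proof of the proposition is an induction in which timers are assembled from slower timers.

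#### 4.2.2 Banks and cascades

Let $x\ge x_0$, where $x_0$ is a large constant, and let $N\ge2\log x$. The *bank* $W(N,x)$ consists of $\lceil N\rceil\le2N$ mutually non-adjacent *core* nodes. Each is the root of its own $d$-timer, with $d=N/(2\log x)\in[1,N]$.

A core node *attempts*, at the time of its back-off, if this is smaller than the firing time of its timer. Attempts of different core nodes are independent. However the core nodes are joined to each other, $(\ast)$ shows that the transmitting ones are found by running the access procedure on the attempting ones alone.

By (a), a core node attempts by time $t\le1/d$ with probability at least $\int_0^t(1-dz)\,\mathrm dz\ge t/2$. So the time $\sigma$ of the first attempt in $W(N,x)$, taken to be $\infty$ if there is none, satisfies
$$\mathbb P(\sigma\le t)\le2Nt,\qquad\mathbb P(\sigma>t)\le e^{-Nt/2}\ \text{ for }t\le\frac{2\log x}N,\qquad\mathbb P\Big(\sigma>\frac xN\Big)\le\frac1x.\tag{3}$$
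These bounds do not involve $K$. By (b), the mean number of attempts in the bank is at most $4K\log x$.

Put
$$b=4g+4,\qquad\gamma=\frac1{2b},\qquad x_{k+1}=x_k^b .$$
For $N\ge x_k$ we define a rooted graph $R_k(N)$, called a *cascade*. The cascade $R_0(N)$ is the bank $W(N,x_0)$ with a root joined to all its core nodes.

To build $R_{k+1}(N)$, write $x=x_k$ and $N_i=Nx^{-4i}$. Take

- cascades $P_i=R_k(N_i)$, for $0\le i\le g$, with their roots deleted;
- banks $W_i=W(N_ix^2,x)$, for $1\le i\le g+1$.

These are defined because $N_g\ge x^4$ and $N_{g+1}x^2\ge x^2$. Join all core nodes of $W_i$ to all outputs of $P_{i-1}$ and, if $i\le g$, to all outputs of $P_i$. Join a new root $\rho$ to the outputs of $P_0$ and to the core nodes of $W_{g+1}$. Schematically,
$$\rho\;-\;P_0\;-\;W_1\;-\;P_1\;-\;W_2\;-\;\cdots\;-\;P_g\;-\;W_{g+1}\;-\;\rho .$$
The core nodes of a cascade are those of the banks used at all stages of this recursion; nodes inside their timers are not counted. All outputs are core nodes. Only $d$-timers with $1\le d\le N$ are used.

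**Lemma 10.** *One can choose $x_0$ and $\delta\in(0,1/4]$ depending only on $g$, and then $A$ and $B$ depending only on $g$ and $K$, so that the following holds whenever $N\ge x_k$ and the required timers exist.*

*(i) $R_k(N)$ is admissible and has at most $3N$ core nodes.*

*(ii) $\mathbb P(\tau(R_k(N))>t)\le(1+Nt)^{-\delta}$ for $0\le Nt\le x_{k+1}$.*

*(iii) In isolation, at most $A$ outputs transmit on average, and each core node has at most $B$ transmitting core neighbours on average.*

**Proof.** (i) The number of core nodes divided by $N$ is at most $2$ for $k=0$. By induction, it increases by at most $5(g+1)x_k^{-2}$ from $k$ to $k+1$. It therefore stays below $3$ if $x_0$ is large.

The graph $R_0(N)$ is admissible. Suppose that $R_{k+1}(N)$ has an odd cycle of length at most $g$. It does not enter the timers of the $W_i$, so we discard these and regard $W_i$ as its set of core nodes. Put $W_0=\{\rho\}$. The cycle misses some $W_j$ with $0\le j\le g+1$. Delete $W_j$, identify all nodes of the $W_i$ with $i<j$, and identify all nodes of the $W_i$ with $i>j$. This is a homomorphism onto a graph formed from cascades of level $k$ by gluing at roots and adding at most one bridge. That graph is admissible by induction, a contradiction.

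(ii) In $R_{k+1}(N)$, let $\tau_i$ be the firing time of $P_i$ in isolation, and let $\sigma_i$ be the time of the first attempt in $W_i$. We first show that
$$\mathbb P\big(\tau(R_k(N))>x_k/N\big)\le x_k^{-\gamma}.\tag{4}$$
For $k=0$ this follows from (3). For level $k+1$, write $x=x_k$. By (3) and (i),
$$\mathbb P\Big(\sigma_i>\frac1{N_ix}\Big)\le\frac1x,\qquad\mathbb P\Big(\tau_i\le\frac1{N_ix}\Big)\le\frac3x .$$
So, outside an event of probability at most $(4g+1)/x\le x^{-1/2}=x_{k+1}^{-\gamma}$, we have
$$\sigma_i<\tau_i\quad(1\le i\le g),\qquad\sigma_i\le\frac1{N_ix}\le\frac{x_{k+1}}N\quad(1\le i\le g+1).$$

Assume that these inequalities hold. If $\tau_0<\sigma_1$, then an output of $P_0$ transmits at time $\tau_0$. Otherwise $\sigma_1<\tau_0$. By $(\ast)$, no output of $P_i$ transmits before $\tau_i$. Hence the first attempt in $W_1$ succeeds, and it silences all outputs of $P_1$. Then the first attempt in $W_2$ succeeds, because $\sigma_2<\tau_2$. Continuing, we find that a core node of $W_{g+1}$ transmits at time $\sigma_{g+1}$. In both cases the cascade fires by time $x_{k+1}/N$. This proves (4).

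Next we check that later stages do not spoil earlier ones. If $\tau_0\le t<\sigma_1$, then $R_{k+1}(N)$ fires by time $t$. Also $\mathbb P(\sigma_1\le t)\le2Ntx_k^{-2}$. Iterating, for $j\le k$ we get
$$\mathbb P(\tau(R_k(N))>t)\le\mathbb P(\tau(R_j(N))>t)+4Ntx_j^{-2}.\tag{5}$$
For $x_0$ large, this gives three bounds on the left-hand side.

- If $Nt\le1$, it is at most $e^{-Nt/2}+4Ntx_0^{-2}\le1-Nt/4$, by (3).
- If $1\le Nt\le x_0$, it is at most $3/4$, by monotonicity.
- If $x_j\le Nt\le x_{j+1}$ with $j\le k$, it is at most $x_j^{-\gamma}+4/x_j\le x_j^{-\gamma/2}$. Here we use (4) and (5) at time $x_j/N$.

All three are at most $(1+Nt)^{-\delta}$ if $\delta\le\gamma/(4b)$ and $(1+x_0)^{\delta}\le4/3$.

(iii) Let $Z_k$ be the number of attempting core nodes in a cascade of level $k$. We have $\mathbb EZ_k\le4K\log x_k$ by induction, since
$$\mathbb EZ_{k+1}\le(g+1)\cdot8K\log x_k=2K\log x_{k+1}.$$
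As $Z_k$ is a sum of independent indicators, $\mathbb EZ_k^2\le(1+4K\log x_k)^2$.

In $R_{k+1}(N)$, let $E$ be the event that $\tau_{i-1}\ge\sigma_i$ for some $1\le i\le g+1$. Compare both times with $x_k/N_{i-1}$. By (4) and (3),
$$\mathbb P(E)\le(g+1)\big(x_k^{-\gamma}+2/x_k\big)\le3(g+1)x_k^{-\gamma}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[Z_{k+1}\mathbb I(E)]\le\eta_k:=(1+4K\log x_{k+1})\sqrt{3(g+1)x_k^{-\gamma}},\qquad\sum_k\eta_k<\infty .$$

Outside $E$, no core node of any $W_i$ transmits, since by $(\ast)$ the first to do so would have to precede $\tau_{i-1}$. Each $P_i$ then runs as in isolation. So the two means in (iii) are bounded, uniformly in $N$, by numbers $A_k$ and $B_k$ given by
$$A_0=4K\log x_0,\quad B_0=0,\qquad A_{k+1}=A_k+\eta_k,\quad B_{k+1}=\max(B_k,2A_k)+\eta_k .$$
Both sequences are bounded. $\square$

#### 4.2.3 Proof of Proposition 9

Take $x_0$ and $\delta$ from Lemma 10, and put $r=\lceil2/\delta\rceil$ and $K=3r$. With the resulting $A$ and $B$, put
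$$C_0=\max(Kx_0,\,rA),\qquad C_1=C_0+B+4 .$$
We use induction on $\lfloor d\rfloor$.

If $d<Kx_0$, take a star with $\lfloor d\rfloor$ leaves, rooted at its centre. Property (b) holds because $(1-t)^{\lfloor d\rfloor}\le e^{-dt/2}\le(1+dt/K)^{-2}$. The other properties are clear.

Otherwise let $N=d/K$, and choose $k$ with $x_k\le N<x_{k+1}$. The cascade $R_k(N)$ exists by the induction hypothesis. Glue $r$ copies of it at their roots. The result is admissible, and we check (a)–(d).

(a) The root has degree at most $3rN=d$. Core nodes have degree at most $4N$, and all other nodes at most $N$.

(b) The firing time is the minimum of $r$ independent firing times. By Lemma 10(ii), it exceeds $t\le1$ with probability at most $(1+Nt)^{-r\delta}\le(1+dt/K)^{-2}$.

(c) At most $rA$ outputs transmit on average.

(d) A non-core node other than the root is a non-root node of a slower timer, which is glued at its root to the rest of the graph. The induction hypothesis applies to it.

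Now consider a core node. The root contributes at most $1$ to its mean number of transmitting neighbours. The outputs of its own timer contribute at most $C_0$, by $(\ast)$ and (c). The root transmits with probability at most $K/d=1/N$, and otherwise the cascades run as in isolation. So the core neighbours contribute at most $B+3N/N$. The total is at most $C_1$. $\square$

### 4.3 Proof of Theorem 6

We may assume that $\Delta$ is large, by increasing $C$. In a timer, some nodes transmit far more often than others. We even out the load by replacing each node with several twins that take turns.

**The graph.** Let $D$ be a positive integer and let $R$ be a $D$-timer. Let $p_u>0$ be the transmission probability of its node $u\ne\rho$ in isolation.

Replace each $u\ne\rho$ by $k_u=\lceil Dp_u\rceil$ mutually non-adjacent *twins*. Two nodes of the new graph are adjacent when their originals are. By (a), (c) and (d), all degrees in the new graph are at most $(C_1+1)D$. Put
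$$\kappa=\lceil C_1\rceil+2,\qquad f=4\kappa,\qquad\ell=2fK,\qquad\lambda=\frac1{fD}.$$

Let $G$ consist of $2f$ *groups* of $\ell$ copies of the new graph, all glued at the root. It has a homomorphism to $R$, so it is admissible. Its maximum degree is at most $2f\ell\kappa D$. With $D=\lfloor\Delta/(2f\ell\kappa)\rfloor$ this is at most $\Delta$, and $\lambda\le4\ell\kappa/\Delta$.

By (b), the back-off of the root is below $\ell$ independent copies of $\tau(R)$ with probability
$$h\le\int_0^1(1+Dt/K)^{-2\ell}\,dt\le\frac K{\ell D}=\frac\lambda2 .\tag{6}$$

**The arrivals.** Let $J$ be a common multiple of the $k_u$, and let $T$ be a large multiple of $D$. Divide time into *frames* of $T$ slots. The period consists of $2fJ$ frames, so $\omega=2fJT$. Put $a=2JT/D=\lambda\omega$. We describe one period for one group; all its copies are treated alike.

The frames numbered $jf$, for $0\le j<J$, are *active*. They lie in the first half of the period. Let $H_j$ consist of twin number $j \bmod k_u$ of every $u\ne\rho$, so that $H_j$ induces a copy of $R-\rho$. Just before frame $jf$, the twin of $u$ in $H_j$ receives $(k_u+1)T/D$ packets. This number lies between $(p_u+1/D)T$ and $(p_u+2/D)T$.

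In this way each twin receives $(J/k_u)(k_u+1)T/D\le a$ packets per period. Just before the second half of the period, it receives as many more as are needed to make exactly $a$.

The $2f$ groups follow this pattern shifted by $0,\dots,f-1$ and by $fJ,\dots,fJ+f-1$ frames. Every frame is then active for one group. The root receives $a$ packets once per period. So all nodes have rate $\lambda$.

**Instability.** Start with empty queues. Below, $o(1)$ refers to $T\to\infty$ with $G$ fixed, uniformly over the periods.

Call a slot *winning* for a twin if its back-off is smaller than those of all its neighbours in $G$. Slots are winning independently, each with probability at least $1/(\kappa D)$. A non-empty twin transmits in every winning slot.

*Step 1: with probability $1-o(1)$, a group is empty at the end of a given one of its periods.* Let $X_i$ be the queue length of a twin at the end of its $i$th period, before the next batch arrives. Let $Y_i$ be its number of winning slots in the second half of that period. Then
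$$X_i\le(X_{i-1}+a-Y_i)^+ .$$
The $Y_i$ are independent binomial variables with mean at least $fJT/(\kappa D)=2a$. An incomplete initial period causes no difficulty, since it either brings no packets or contains its whole second half. By the Chernoff bound,
$$\mathbb P(X_i>0)\le\sum_{j\ge1}\mathbb P(Y_1+\dots+Y_j<ja)\le\sum_{j\ge1}e^{-ja/4}=o(1).$$

*Step 2: suppose a group is empty before the batch for frame $jf$. Then, with probability $1-o(1)$, the non-empty twins in each of its copies are exactly $H_j$ throughout that frame, and the group is empty again $f-1$ frames later.*

Fix a copy. Let $\nu_u$ count the slots of the frame in which the twin of $u$ would transmit if $H_j$ ran in isolation. Let $\nu_\rho$ count the slots in which the back-off of the root is below the firing times of $H_j$ in all $\ell$ copies. Both are sums of i.i.d. indicators. Since $h\le1/(2D)$, with probability $1-o(1)$ we have
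$$|\nu_u-p_uT|+\nu_\rho<T/D$$
for every $u$ and every copy.

As long as none of these twins has run out of packets, $(\ast)$ shows that the copies run as in isolation, except in slots counted by $\nu_\rho$. This is so whatever happens in the other groups. The twin of $u$ therefore sends at most $\nu_u+\nu_\rho<(p_u+1/D)T$ packets, and by induction over the slots none of the twins runs out.

The twin of $u$ also sends at least $\nu_u-\nu_\rho>(p_u-1/D)T$ packets, so at most $3T/D$ remain. The next $f-1$ frames contain on average at least $(4\kappa-1)T/(\kappa D)\ge3.5\,T/D$ winning slots. With probability $1-o(1)$ these clear the remainder.

*Step 3.* Apply Step 1 and then, at most $J$ times, Step 2. At the start of any slot $n\ge\omega$, with probability $1-o(1)$, the non-empty twins of the active group form $\ell$ copies of $R-\rho$. Given such a state, the root transmits with probability at most $h$.

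By (6), we can fix $T$ so that the root transmits with probability at most $3\lambda/4$ in every slot $n\ge\omega$. Then
$$\mathbb EQ_\rho(k\omega)\ge\lambda k\omega/4-\omega .$$
Since also $Q_\rho(k\omega)\le\lambda k\omega$, the sequence $Q_\rho(k\omega)$ is not tight. The system is unstable. $\square$

## 5 Conclusions, conjectures and further work

On bipartite graphs, standard CSMA guarantees to every node asymptotically the parking constant of the regular tree, even though individual saturated throughputs can be smaller by a factor of order $\log\Delta$. Excluding a fixed complete bipartite subgraph gives a guarantee of the same order. Excluding short odd cycles improves the trivial bound by at most a constant factor, once periodic arrivals are allowed. On the triangle-free graphs of Theorem 6, the algorithm then loses a factor of order at least $\log\Delta$ against a centralised schedule, although its average saturated throughput obeys Shearer's bound.

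The main open question is whether Theorem 6 holds for arrivals that are i.i.d. over both slots and nodes. We have not proved this. Proposition 9 shows that a logarithmic gain for such arrivals on all triangle-free graphs could not come from an inequality between $p_v$ and $m_v$ of the kind used here.

Two finer questions also remain. We conjecture that the constant $1/(2s)$ in Theorem 5 can be replaced by $1$. For bipartite graphs, our upper and lower bounds differ by about $\log\log\Delta/\Delta$, and we do not know which is closer to the truth.
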